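\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Eigenvalue bounds from inexact traces]{On the optimal lower bound on the smallest eigenvalue of a positive definite matrix computed from inexact traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laguerre's bound is the sharpest lower bound on the smallest eigenvalue of a positive definite matrix $A$ of order $m$ that can be formed from $\Tr(A^{-1})$ and $\Tr(A^{-2})$. We ask how far it can be improved with $k$ traces, each known to relative error $\delta=e^{-D}$. We construct a bound, and also pairs of matrices that limit every possible bound. If $m\ge 20\min\{k+1,(D+4)(\log_2k+2)\}$, the two constructions show that the optimal worst-case ratio $G$ of the eigenvalue to the bound satisfies $\Psi(G)=\ln m+O(\ln\ln m)$, where $\Psi$ is an explicit integral. In this range, $G-1\sim\pi\ln^2m/(8kD)$ when $\ln m\ll D\ll k$, so the $k^{-2}$ decay available with exact traces slows to $k^{-1}$. For $\ln m\ll k\le m/20-1$, the precision at which the errors become asymptotically harmless is $k\log_2(3+2\sqrt2)$ bits. We also treat inexact coefficients of the characteristic polynomial. For $\ln m\ll D\ll m$, all $m$ coefficients together are asymptotically worth $D/\pi$ exact traces.
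\end{abstract}

\maketitle

\section{Introduction}
Consider a symmetric positive definite matrix $A\in\mathbb R^{m\times m}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Lower bounds on $\lambda_m$ are needed for estimating condition numbers and for choosing shifts in singular value algorithms \cite{FP,Matt}. The traces $\Tr(A^{-j})$ are a convenient source of such bounds. For tridiagonal $A$, the first $k$ of them can be obtained from the Cholesky factor in $O(k^2m)$ operations, none of which is a subtraction \cite{YKY}. It is therefore natural to regard computed traces as data with a small relative error.

For exact traces, a good deal is known. Yamamoto \cite{Y} proved that the Laguerre bound is optimal for $k=2$ and determined its gap. By his formula, $\lambda_m$ can exceed the bound by a factor of order $\sqrt m$. The generalized Newton bound $\{\Tr(A^{-k})\}^{-1/k}$ of \cite{KYN} has the factor $m^{1/k}$. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} studied the equivalent problem in which $k$ coefficients of the characteristic polynomial are given. For $k>\ln m$, they obtained the factor $1+O(\ln^2m/k^2)$ from Chebyshev polynomials and showed that $1+\Omega(\ln^2(2m/k)/k^2)$ cannot be avoided. They also asked what can be done with inexact coefficients \cite[Problem 1.2]{AOSS}, and gave an example in which a relative error of about $2^{-k}$ makes the $k$th coefficient useless. Related questions for the log-determinant are studied in \cite{Sao}.

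We address two questions. The first is how sharp a bound can be when $k$ traces are known to relative error $\delta$. Write $\ell=\ln m$ and $D=\ln(1/\delta)$, and let $G$ be the smallest achievable worst-case ratio of $\lambda_m$ to the bound. Under the condition
\begin{equation}\label{size}
m\ge 20N,\qquad N=\min\{k+1,\ (D+4)(\log_2k+2)\},
\end{equation}
we prove that
\begin{equation}\label{main}
\ell-\ln4\ \le\ \Psi(G)\ \le\ \ell+C\ln(2+\min\{k,\ell\}).
\end{equation}
Here $C$ is an absolute constant and $\Psi$ is the function (\ref{Psi}), which depends only on $k$ and $\delta$. Condition (\ref{size}) is needed only for the left inequality, and it allows $k$ to be much larger than $m$. One consequence of (\ref{main}) is
\[
G-1\sim\frac{\pi}{8}\cdot\frac{\ell^2}{kD}\qquad(m\to\infty,\ \ell\ll D\ll k),
\]
where $a\ll b$ means $a/b\to0$. The transition from this behavior to that of exact traces is completed at $D=k\ln(3+2\sqrt2)$.

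The second question is that of \cite{AOSS}, in which the errors are in the coefficients. We show that $k$ such coefficients are asymptotically worth $n=\min\{k,D/\Lambda(k/m)\}$ exact traces, provided that $n\gg\ell$ and $D\ll m$. Here $\Lambda\ge\pi$ is a complete elliptic integral. Thus traces and coefficients, which are equivalent in exact arithmetic, behave differently at finite precision.

The first question leads to polynomials that are bounded on an interval and have bounded coefficients. Markov-type inequalities for such polynomials are known up to constant factors \cite{BE,STT}, and a duality between coefficient size and approximate moment matching appears in \cite{BW}. To obtain sharp constants, we solve the underlying potential problem explicitly. Its algebraic equation (\ref{curve}) was suggested by Gr\"unbaum's tridiagonal matrix commuting with the Hilbert matrix \cite{Gr}. We also use two classical devices, the discretization of potentials \cite{ST} and Markov's moment problem for bounded functions \cite{KN}. We prove the versions that we need.

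Section 2 constructs the bound. Section 3 constructs the examples that limit all bounds and evaluates the gap. Section 4 treats inexact coefficients, and Section 5 concludes the paper.

\section{A lower bound based on inexact traces}
\subsection{The problem and an auxiliary function}
Let $k\ge1$ and $0\le\delta\le\frac12$, with $D=\infty$ if $\delta=0$. The data are numbers $\hat p_1,\dots,\hat p_k$ satisfying
\begin{equation}\label{data}
|\hat p_j-\Tr(A^{-j})|\le\delta\Tr(A^{-j})\qquad(j=1,\dots,k).
\end{equation}
A \emph{lower bound} is any positive function $L$ of the data, possibly depending on $m$, $k$ and $\delta$, such that $L\le\lambda_m(A)$ whenever (\ref{data}) holds. The function itself is evaluated exactly. Its \emph{gap} is the supremum of $\lambda_m(A)/L$ over all $A$ and all data satisfying (\ref{data}), and $G=G(m,k,\delta)$ is the infimum of the gaps of all lower bounds. Only the spectrum matters, so $G$ is unchanged if $A$ is required to be tridiagonal. In Sections 2 and 3, $C$ denotes absolute constants, and $\|P\|_1$ is the sum of the absolute values of the coefficients of a polynomial $P$.

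For $0<\kappa\le1$, put
\[
J(\kappa)=\int_0^1\left(\frac12-\frac12\sqrt{1-\frac{4\kappa^2x}{(1+x)^2}}\right)^{1/2}\frac{dx}{x}.
\]
The factor $v$ multiplying $dx/x$ increases with $\kappa$ and satisfies $v=\kappa\sqrt x/((1+x)\sqrt{1-v^2})$. Hence $J(\kappa)/\kappa$ is increasing, and
\begin{equation}\label{J}
\lim_{\kappa\to0}\frac{J(\kappa)}{\kappa}=\frac\pi2,\qquad
J(1)=\int_0^1\frac{dx}{\sqrt{x(1+x)}}=\ln(3+2\sqrt2).
\end{equation}
We fix $\kappa$ by the equation
\begin{equation}\label{kappa}
J(\kappa)=\min\{D/k,\ \ln(3+2\sqrt2)\},
\end{equation}
abbreviate $J=J(\kappa)$, and define, for $R\ge1$,
\begin{equation}\label{Psi}
\Psi(R)=k\int_1^R\tau(x)\frac{dx}{x},\qquad
\tau(x)=\left(\frac12+\frac12\sqrt{1+\frac{4\kappa^2x}{(x-1)^2}}\right)^{1/2}.
\end{equation}
The function $\Psi$ increases from $0$ to $\infty$, and for $x>1$ we have
\begin{equation}\label{taubound}
\max\left\{1,\frac{\kappa\sqrt x}{x-1}\right\}\le\tau(x)^2\le1+\frac{\kappa\sqrt x}{x-1}.
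\end{equation}

The next lemma identifies $\Psi$ as a logarithmic potential. Let
\[
\Gamma=\{e^{i\theta}:0<\theta<2\pi,\ \sin(\theta/2)\ge\kappa\},\qquad K=[0,1]\cup\Gamma .
\]

\begin{Lem}\label{potential}
There is a probability measure $\mu$ on $K$, symmetric about the real axis, with the following properties.
\begin{itemize}
\item[(i)] Every disk of radius $s$ has mass at most $C(\sqrt{\kappa s}+s)$, and $\mu([1-y,1])\ge\sqrt{2\kappa y}/\pi$ for $0\le y\le\kappa$.
\item[(ii)] The continuous function $u(z)=\int\ln(|z-\zeta|/|1-\zeta|)\,d\mu(\zeta)$ equals $0$ on $[0,1]$, equals $J$ on $\Gamma$, and is at most $J$ on the unit circle. Moreover, $ku(R)=\Psi(R)$ for $R\ge1$.
\end{itemize}
\end{Lem}

\begin{proof}
The zeros of $(z-1)^2+4\kappa^2z$ are the endpoints of $\Gamma$. Let $S(z)$ be its square root that is analytic off $\Gamma$ and satisfies $S(z)\sim z$ at infinity. Then $S>0$ on $(-1,\infty)$ and $S<0$ on $(-\infty,-1)$. Extend $\tau^2$ by $\tau^2=\frac12+S/(2(z-1))$, so that
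\begin{equation}\label{curve}
\tau^2(\tau^2-1)=\frac{\kappa^2z}{(z-1)^2}.
\end{equation}
If $\tau^2\le0$, then (\ref{curve}) forces $z\ge0$, and hence $z\in[0,1]$. The principal square root $\tau$ is therefore analytic off $K$, with $\tau(\infty)=1$.

On $(0,1)$ we have
\[
\tau^2=-\frac{x\,w(x)}{1-x},\qquad w(x)=\frac{2\kappa^2}{S(x)+1-x}.
\]
Since $\tau^2\sim\kappa/(z-1)$ near $1$, the boundary values of $\tau$ from above and below are $-i|\tau|$ and $i|\tau|$. On $\Gamma$ we have $S^2/(z-1)^2=1-\kappa^2/\sin^2(\theta/2)\in[0,1)$. Thus the boundary values $\tau_+$ from outside and $\tau_-$ from inside the circle lie in $(0,1)$. They are distinct except at the endpoints, and the signs of $S$ near $-1$ show that $\tau_+\ge\tau_-$.

The function $\tau(z)/z$ has only inverse square root singularities at $0$ and $1$. Cauchy's formula therefore gives $\tau(z)/z=\int d\mu(\zeta)/(z-\zeta)$, where
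\[
d\mu=\frac1\pi\sqrt{\frac{w(x)}{x(1-x)}}\,dx\ \text{ on }(0,1),\qquad
d\mu=\frac{\tau_+-\tau_-}{2\pi}\,d\theta\ \text{ on }\Gamma .
\]
This measure is positive and symmetric, and its mass is $\tau(\infty)=1$. From $\kappa(1+x)\le S(x)\le1-x+2\kappa$ we get $\kappa^2/(\kappa+1-x)\le w(x)\le\kappa$. This proves (i), and (i) implies that $u$ is continuous.

Off $K$ we have $du=\operatorname{Re}(\tau\,dz/z)$, and $u(1)=0$. Hence $ku=\Psi$ on $[1,\infty)$. The boundary values of $\tau$ show that $u=0$ on $[0,1]$ and that $u$ is constant on $\Gamma$. The constant is $u(-1)=\int_0^1\tau(-x)\,dx/x=J$. On the two open arcs between $1$ and $\Gamma$, the value $\tau^2$ is not real, so $du/d\theta=-\operatorname{Im}\tau$ does not vanish. On these arcs $u$ thus lies between $0$ and $J$.
\end{proof}

The maximum principle for $u(z)-\ln|z|$ in $|z|>1$, together with $\tau\ge1$, yields
\begin{equation}\label{crude}
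k\ln R\le\Psi(R)\le k\ln R+kJ .
\end{equation}

\subsection{The lower bound}
We first turn $\mu$ into the zeros of a polynomial. Some zeros near $1$ are left out on purpose. The resulting decay keeps the loss independent of $k$ when $k$ is large.

\begin{Lem}\label{poly}
Suppose that $\Psi(R)\ge3$. There is a real polynomial $P$ of degree at most $k$, positive on $(1,\infty)$, such that $|P|\le1$ on $[0,1]$, $\delta\|P\|_1\le1$, and
\[
P(R)\ge e^{\Psi(R)}\,(2+\min\{k,\Psi(R)\})^{-C}.
\]
\end{Lem}

\begin{proof}
If $\kappa k<30$, then $kJ<53$ by (\ref{J}), and $P=x^k$ works by (\ref{crude}). Assume that $\kappa k\ge30$, and put
\[
r=\frac1{\kappa k^2},\qquad\rho=R-1,\qquad W=2+\frac{\min\{\rho,1\}}{r}.
\]
By (\ref{taubound}), $\Psi(1+r)\le kr+2k\sqrt{\kappa r}<3$ and $\Psi(R)\ge k\sqrt{\kappa\min\{\rho,1\}}$. Therefore
\begin{equation}\label{W}
\rho\ge r,\qquad W\le2+\min\{k,\Psi(R)\}^2 .
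\end{equation}
If $\rho\ge1$, let $\nu=0$. If $\rho<1$, use Lemma \ref{potential}(i) to choose a positive measure $\nu\le k\mu$ of mass $13$ on $[1-900r,1]$. In both cases $k\mu-\nu$ has integer mass.

From the upper half of $\Gamma$, cut as many consecutive arcs of $k\mu$-mass one as possible, and reflect them in the real axis. Move the remaining mass on $\Gamma$, which is less than $2$, to the point $0$. The part of $k\mu-\nu$ on $[0,1]$ now has integer mass. Divide it into consecutive pieces of mass one, splitting the atom at $0$ if necessary. Choose a point $\zeta_i$ in each arc and each piece, symmetrically about the real axis, and set
\[
Q(z)=\prod_i\frac{z-\zeta_i}{R-\zeta_i}.
\]
This real polynomial has degree at most $k$, is positive on $(1,\infty)$, and has $Q(R)=1$.

Fix $z$ with $|z|\le1$, and let $\omega$ be the oscillation on $K$ of
\[
f(\zeta)=\frac12\ln\frac{|z-\zeta|^2+r^2}{|R-\zeta|^2}.
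\]
The level curves of $f$ are circles or lines. On each of $[0,1]$ and $\Gamma$, the function $f$ is therefore constant or takes no value more than twice, and its total variation there is at most $2\omega$. Replacing the unit pieces by points changes the integral of $f$ by at most $4\omega$, and moving the remaining mass changes it by at most $2\omega$. Also, by Lemma \ref{potential}(i),
\[
\frac k2\int\ln\Bigl(1+\frac{r^2}{|z-\zeta|^2}\Bigr)d\mu(\zeta)
\le Ck\int_0^\infty\frac{(\sqrt{\kappa s}+s)\,r^2}{s(s^2+r^2)}\,ds\le Ck(\sqrt{\kappa r}+r)\le C .
\]
It follows that
\begin{equation}\label{Q}
\ln|Q(z)|\le\sum_if(\zeta_i)\le ku(z)-\Psi(R)+C+6\omega-\int f\,d\nu .
\end{equation}

Suppose first that $\rho\ge1$. Then $|R-\zeta|$ varies on $K$ by a factor of at most $3$, so $\omega\le\ln W+C$. Thus $|Q(z)|\le CW^6e^{ku(z)-\Psi(R)}$. In this case we also have $k\le1/r\le W$.

Suppose next that $\rho<1$, and put $Z=1+|z-1|/r$. For $\zeta\in K$, the numbers $(|z-\zeta|^2+r^2)^{1/2}$ and $|R-\zeta|$ are both at least $r$ and differ by at most $|z-1|+\rho+r$. Hence $|f|\le\ln(WZ)$ and $\omega\le2\ln(WZ)$. On the support of $\nu$, the first number is at least $rZ/C$ and the second is at most $CrW$, so $f\ge\ln(Z/W)-C$ there. Now (\ref{Q}) gives $|Q(z)|\le CW^{25}Z^{-1}e^{ku(z)-\Psi(R)}$. The mean of $Z^{-2}$ over the unit circle is at most $Cr\le C/k$.

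By Parseval's identity, $\|Q\|_1^2$ is at most $k+1$ times the mean of $|Q|^2$ over the unit circle. In both cases, Lemma \ref{potential}(ii) therefore gives
\[
\max_{[0,1]}|Q|\le CW^{25}e^{-\Psi(R)},\qquad\|Q\|_1\le CW^{25}e^{kJ-\Psi(R)} .
\]
Take $P=e^{\Psi(R)}Q/(CW^{25})$, and use $\delta e^{kJ}\le1$ and (\ref{W}).
\end{proof}

We can now define the bound. Put $a=\ln(2+\min\{k,\ell\})$, and choose $R$ by $\Psi(R)=\ell+C_1a$. Then $2+\min\{k,\Psi(R)\}\le(1+C_1)e^a$. If $C_1$ is a sufficiently large absolute constant, the polynomial $P=\sum_jc_jx^j$ of Lemma \ref{poly} satisfies $P(R)>6m$. Set $\hat p_0=m$, and let $s^*$ be the infimum of those $s>0$ that violate at least one of the inequalities
\begin{equation}\label{test}
s^j\hat p_j\le\tfrac32m\quad(j=1,\dots,k),\qquad\sum_{j=0}^kc_js^j\hat p_j\le2m .
\end{equation}
The last sum differs from $\Tr P(sA^{-1})$ by at most $\max_{1\le j\le k}s^j\Tr(A^{-j})$, because $\delta\|P\|_1\le1$.

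If $s\le\lambda_m$, the eigenvalues of $sA^{-1}$ lie in $[0,1]$, and all inequalities in (\ref{test}) hold. Now let $s=R\lambda_m$. If the first $k$ inequalities hold, then $s^j\Tr(A^{-j})\le3m$ for all $j\le k$. Since $P\ge-1$ on $[0,\infty)$, the last sum is then at least $P(R)-m-3m>2m$. Hence $\lambda_m\le s^*\le R\lambda_m$, and we have proved the following theorem.

\begin{The}\label{upper}
For all $m,k\ge1$ and $0\le\delta\le\frac12$, the quantity $s^*/R$ is a lower bound with gap at most $R$. In particular,
\[
\Psi(G)\le\ln m+C\ln(2+\min\{k,\ln m\}).
\]
\end{The}

\section{The gap between the optimal bound and the smallest eigenvalue}
To limit all bounds at once, we construct two spectra that share a data vector. Duality produces a signed measure with real weights, whereas multiplicities of eigenvalues are integers. We begin with a lemma that makes this conversion at an additive cost.

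\begin{Lem}\label{round}
Let $\sigma$ be a real measure with total variation $\|\sigma\|$ and integer total mass on a compact interval $I$. Divide $I$ into $q$ subintervals, and let $n\ge1$ be an integer. There is a sum $\sigma'$ of at most $\|\sigma\|+2q(n+1)$ point masses $\pm1$ in $I$ such that
\[
\int\varphi\,d\sigma-\int\varphi\,d\sigma'=\int_I\varphi'g\,dx\qquad\text{for all }\varphi\in C^1(I),
\]
where $|g|\le2$ and $g$ is orthogonal, on each subinterval, to all polynomials of degree less than $n$.
\end{Lem}

\begin{proof}
Let $H_\pm$ be the distribution functions of the positive and negative parts of $\sigma$, and put $\xi=(H_+-\lfloor H_+\rfloor)-(H_--\lfloor H_-\rfloor)$. Then $|\xi|\le1$, and $\xi=0$ outside $I$.

On a given subinterval, the moments of orders $0,\dots,n$ of the functions bounded by $1$ form a compact convex set. Among the functions having the same moments of orders $0,\dots,n-1$ as $\xi$, let $\chi$ maximize the moment of order $n$. Its moment vector is a boundary point of the set. A supporting hyperplane shows that $\chi$ is almost everywhere the sign of a nonzero polynomial of degree at most $n$.

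Do this on every subinterval, and put $\chi=0$ outside $I$. The integer-valued step function $\lfloor H_+\rfloor-\lfloor H_-\rfloor+\chi$ has total variation at most $\|\sigma\|+2q(n+1)$. Let $\sigma'$ be its derivative. Integration by parts gives the claim with $g=\chi-\xi$.
\end{proof}

From now on we describe a matrix by the list $X$ of the eigenvalues of its inverse, and write $p_j(X)=\sum_{x\in X}x^j$.

\begin{The}\label{lower}
If $0\le\delta\le\frac12$ and (\ref{size}) holds, then $\Psi(G)\ge\ln(m/4)$.
\end{The}

\begin{proof}
Define $R$ by $\Psi(R)=\ln(m/4)$. We claim that every polynomial $P$ of degree at most $k$ satisfies
\begin{equation}\label{BW}
|P(R)|\le\frac m4\max\Bigl\{\max_{[0,1]}|P|,\ \delta\|P\|_1\Bigr\}.
\end{equation}
Normalize the outer maximum to be $1$. The function $\ln|P|-ku$ is subharmonic off the support of $\mu$ and bounded above near infinity. It is nonpositive on $[0,1]$. If $\kappa<1$, it is also nonpositive on $\Gamma$, because $kJ=D$. If $\kappa=1$, then $\Gamma$ is a single point, which is not in the support. The maximum principle proves (\ref{BW}).

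By (\ref{BW}) and the Hahn--Banach theorem, there is a real measure $\sigma$ on $[0,1]$ with
\[
\|\sigma\|\le\frac m4,\qquad\Bigl|R^j-\int x^j\,d\sigma\Bigr|\le\frac{\delta m}4\quad(j=1,\dots,k).
\]
Add a mass less than $1$ at the origin to make the total mass an integer. We now apply Lemma \ref{round}. If $N=k+1$, take $q=1$ and $n=k$, which preserves the first $k$ moments.

Otherwise, take $n=\lceil D\rceil+2$ and cut $[0,1]$ at the points $1-2^{-i}$, $1\le i\le\lceil\log_2k\rceil$. Then $q(n+1)\le N$. For a subinterval with midpoint $c$ and length $l$, the disk $|z-c|\le3l/2$ lies in $|z|\le1+1/k$, where $|z^j|\le e$ for $j\le k$. By Cauchy's estimate, the Taylor terms of $x^j$ at $c$ of degree greater than $n$ have total variation at most $2e\sum_{i>n}3^{-i}=e3^{-n}$ on the subinterval. Each of the $k$ moments thus changes by at most $2eq3^{-n}\le\delta N$.

In either case, $\sigma'$ has at most $m/4+1+2N$ terms and
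\[
\Bigl|R^j-\int x^j\,d\sigma'\Bigr|\le\delta\Bigl(\frac m4+N\Bigr)\le0.3\,\delta m\qquad(j=1,\dots,k).
\]
Let $X$ list the positive masses of $\sigma'$, and let $Y$ list the negative masses together with the point $R$. Since $m\ge20N\ge40$, each list has at most $0.4m$ entries. Append $\lceil m/2\rceil$ ones to each, and fill both to length $m$ with zeros. Then
\[
\max X=1,\qquad\max Y=R,\qquad|p_j(Y)-p_j(X)|\le0.6\,\delta\,p_j(X)\quad(j=1,\dots,k).
\]

Finally, add a small $\varepsilon>0$ to all entries, so that both lists belong to positive definite matrices. We still have $|p_j(Y)-p_j(X)|\le\delta p_j(X)$, by continuity if $\delta>0$ and by the binomial theorem if $\delta=0$. The data $\hat p_j=p_j(Y)$ are therefore admissible for both matrices. Any lower bound is at most $1/(R+\varepsilon)$ on these data, while the matrix belonging to $X$ has smallest eigenvalue $1/(1+\varepsilon)$. Letting $\varepsilon\to0$ gives $G\ge R$.
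\end{proof}

Theorems \ref{upper} and \ref{lower} prove (\ref{main}). We now evaluate the gap at high, intermediate and low precision.

\begin{Cor}\label{cor}
Let $m\to\infty$, with $k$ and $\delta$ depending on $m$ and satisfying (\ref{size}).
\begin{itemize}
\item[(a)] If $\min\{k,D\}\gg\ell$, then, with $\kappa$ given by (\ref{kappa}),
\[
G-1\sim\frac{\ell^2}{4\kappa k^2}.
\]
If also $D\ll k$, then $G-1\sim\pi\ell^2/(8kD)$.
\item[(b)] If $\delta=m^{-\alpha}$ for a fixed $\alpha>0$ and $k\gg\ell$, then
\[
G-1\sim\frac{\sin\theta\tan\theta}{\theta+\tan\theta}\cdot\frac\ell k,
\]
where $\theta\in(0,\pi/2)$ solves $\theta+\tan\theta=\pi/(2\alpha)$.
\item[(c)] If $D\ll\ell$, then $G=m^{(1+o(1))/k}$.
\end{itemize}
\end{Cor}

\begin{proof}
We use $\Psi(G)\sim\ell$ and the monotonicity of $\Psi$. For $0<y\le\kappa$, (\ref{taubound}) gives $\Psi(e^y)=2k\sqrt{\kappa y}\,(1+O(y/\kappa))$. In case (a) we have $\kappa k\gg\ell$ by (\ref{J}), so $y=\ell^2/(4\kappa k^2)$ satisfies $y/\kappa\to0$. This proves the first formula. The second follows from $\kappa\sim2D/(\pi k)$.

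In case (b), $\kappa\to0$ and $\kappa k\sim2\alpha\ell/\pi$. For fixed $V=\sin\theta\tan\theta$, dominated convergence and the substitution $v=\sin\phi\tan\phi$ give
\[
\frac{\Psi(e^{\kappa V})}{\kappa k}\to\int_0^V\Bigl(\frac12+\frac12\sqrt{1+4/v^2}\Bigr)^{1/2}dv
=\int_0^\theta(1+\sec^2\phi)\,d\phi=\theta+\tan\theta .
\]
Hence $\ln G\sim\kappa V$ for the stated $\theta$. Case (c) follows from (\ref{crude}) and $kJ\le D$.
\end{proof}

These formulas have three consequences for the choice of a bound.
\begin{itemize}
\item Let $\ell\ll k\le m/20-1$, and let $D/k$ be a fixed positive number. By (a), the errors multiply $G-1$ asymptotically by $1/\kappa$ compared with exact data. This factor is $1$ if and only if $D\ge k\ln(3+2\sqrt2)$, which means about $2.54k$ correct bits in each trace.
\item For $\ell\ll D\ll k$, a simple polynomial is close to optimal. Take $P(x)=T_n(2x^b-1)$ in (\ref{test}), where $T_n$ is the Chebyshev polynomial, $n=\lfloor D/J(1)\rfloor$ and $b=\lfloor k/n\rfloor$. Such compositions also occur in \cite{STT}. Here $\|P\|_1=T_n(3)\le1/\delta$, and $P(R)=7m$ gives $R-1\sim J(1)\ell^2/(4kD)$. This exceeds the optimum by the factor $2J(1)/\pi\approx1.12$.
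\item The generalized Newton bound $((1-\delta)/\hat p_k)^{1/k}$ has gap at most $(3m)^{1/k}$. In case (c), no use of the other traces improves its exponent to leading order.
\end{itemize}

\section{Lower bounds based on inexact coefficients}
Laguerre's bound can also be written in terms of the derivatives at the origin of the characteristic polynomial $f$ of $A$. The quantity $|f^{(j)}(0)/(j!f(0))|$ is the elementary symmetric function $e_j(X)$. Let $G^{\rm c}$ be defined like $G$, with $e_j(X)$ in place of $\Tr(A^{-j})$ in (\ref{data}) and with $k\le m$. Put
\[
\Lambda(\beta)=\int_0^\infty\frac{dv}{\sqrt{v(1+v)(1+\beta v)}}\qquad(0<\beta\le1).
\]
This function is continuous and decreasing, with $\Lambda(1)=\pi$ and $\Lambda(\beta)\sim\ln(1/\beta)$ as $\beta\to0$.

\begin{The}\label{coef}
Let $m\to\infty$, with $k\le m$ and $\delta>0$ depending on $m$, and put $n=\min\{k,D/\Lambda(k/m)\}$. If $n\gg\ell$ and $D\ll m$, then
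\[
G^{\rm c}-1\sim\frac{\ell^2}{4n^2}.
\]
In particular, $G^{\rm c}-1\sim\pi^2\ell^2/(4D^2)$ when $k=m$ and $\ell\ll D\ll m$.
\end{The}

\begin{proof}
By passing to subsequences, we may assume that $k/m\to\beta\in[0,1]$. The best lower bound is the infimum of $\lambda_m$ over all matrices consistent with the data. Thus $G^{\rm c}$ is the supremum of $\max Y/\max X$ over pairs of lists sharing a data vector, and a common rescaling preserves such pairs. Fix $c>0$ and put $R=1+c\ell^2/(4n^2)$. It suffices to prove two statements for large $m$.
\begin{itemize}
\item If $c>1$, no lists $X\subset[0,1]$ and $Y$ with $\max Y=R$ share a data vector.
\item If $c<1$, some pair with $\max Y/\max X\ge R$ does.
\end{itemize}
Below, $\eta>0$ is small and fixed, and constants may depend on the fixed parameters. Since $D\ge\pi n\gg\ell$, we have $m=\delta^{-o(1)}$.

We make two preparations. Write $F_X(t)=\prod_{x\in X}(1+tx)$, $\Delta_j=p_j(Y)-p_j(X)$ and
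\[
h(t)=\ln\frac{F_Y(t)}{F_X(t)}=\sum_{j\ge1}(-1)^{j-1}\frac{\Delta_j}{j}t^j ,
\]
where the series is valid near $0$. For $t>0$, the numbers $e_j(X)t^j/F_X(t)$ form the distribution of a sum of independent Bernoulli variables with means $tx/(1+tx)$. If $X$ and $Y$ share a data vector, then $|e_j(Y)-e_j(X)|\le4\delta e_j(X)$ for $j\le k$. In that case,
\begin{equation}\label{hsmall}
h(t)=O(\delta)\quad\text{if both sums exceed $k$ with probability at most $\delta$.}
\end{equation}

Next, let $0\le a<1$ and $0<\gamma\le1$ be fixed, with $(1-a)\gamma<1$. Let $\omega_{a,\gamma}$ be the continuous function on the Riemann sphere that is $0$ on $[a,1]$, is $1$ on the ray $[-\infty,1-1/\gamma]$, and is harmonic elsewhere. The Schwarz--Christoffel integral $\int_1^z\{(x-1)(x-a)(1+\gamma(x-1))\}^{-1/2}dx$ maps the upper half-plane onto a rectangle, and maps the two slits onto its vertical sides. So $\omega_{a,\gamma}$ is its real part divided by the width $\Lambda((1-a)\gamma)$, and
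\begin{equation}\label{omega}
\omega_{a,\gamma}(R)\sim\frac{2\sqrt{R-1}}{\sqrt{1-a}\,\Lambda((1-a)\gamma)} .
\end{equation}

\smallskip
\emph{Case 1: $\beta>0$ and $c>1$.} When $\beta>0$ we have $n\sim D/\Lambda(\beta)$. Suppose that $X$ and $Y$ share a data vector. Fix $\gamma<\beta$, and put $\omega=\omega_{0,\gamma}$ and $H(z)=h(-1/z)$. The function $H$ is analytic off $[0,R]$ and is $O(m)$ on $\{\omega\ge\eta\}$. On the ray $\{\omega=1\}$, the Bernoulli means are at most $R\gamma$. Hoeffding's inequality, $D\ll m$ and (\ref{hsmall}) show that $H=O(\delta)$ there. The two-constants theorem now gives $H=O(m\delta^{1/2-\eta})$ on the curve $\{\omega=1/2\}$.

Let $\Phi$ map the complement of the two slits conformally onto an annulus $1<|\Phi|<e^b$, with $\Phi>1$ on $(1,\infty)$. Then $|\Phi|=e^{b\omega}$. Put $s=\lfloor(1-4\eta)D/b\rfloor$ and $\varphi=(\Phi^s+\Phi^{-s})/2$. By reflection, $\varphi$ is analytic across $[0,1]$, where $|\varphi|\le1$. On $[1,R]$ it equals $\cosh(sb\omega)$. By the residue theorem,
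\[
\sum_{y\in Y}\varphi(y)-\sum_{x\in X}\varphi(x)=-\frac1{2\pi i}\oint_{\omega=1/2}\varphi'H\,dz=O(ms\delta^{\eta})=o(1).
\]
Hence $\varphi(R)\le2m$ for large $m$. But (\ref{omega}) gives $\ln\varphi(R)\sim(1-4\eta)\sqrt c\,\ell\,\Lambda(\beta)/\Lambda(\gamma)$. This is a contradiction if $\eta$ and $\beta-\gamma$ are small.

\smallskip
\emph{Case 2: $\beta>0$ and $c<1$.} Put $\omega=\omega_{\eta,\beta}$, $\delta_1=\delta/m^3$ and $M=\delta_1^{-\omega(R)/(1-\eta)}$. By (\ref{omega}), $\ln M\le(\sqrt c+o(1))(1-\eta)^{-3/2}\ell$, so $M=o(m)$ for small $\eta$. Let $U=\{\omega<1-\eta\}$, a bounded Jordan domain containing $[\eta,1]$. For bounded analytic $\varphi$ on $U$, the two-constants theorem gives
\[
|\varphi(R)|\le M\max\Bigl\{\max_{[\eta,1]}|\varphi|,\ \delta_1\sup_U|\varphi|\Bigr\}.
\]
The Hahn--Banach theorem yields a measure $\sigma$ on $[\eta,1]$ with $\|\sigma\|\le M$ and $|\varphi(R)-\int\varphi\,d\sigma|\le M\delta_1\sup_U|\varphi|$. By symmetry, we may take $\sigma$ to be real.

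For $w$ in a fixed complex neighborhood $V$ of $[0,\beta]$, the functions $\varphi_w(z)=\ln(1+w(z-1))$ are analytic and uniformly bounded on $U$, and vanish at $1$. Add a mass less than $1$ at the point $1$ to make the total mass of $\sigma$ an integer. By Bernstein's theorem, polynomials of degree $O(D)$ approximate each $\varphi_w'$ on $[\eta,1]$ to within $\delta_1$. Apply Lemma \ref{round} with this degree and $q=1$. Let $X$ list the positive masses of $\sigma'$, and let $Y$ list the negative masses and $R$. These lists have $O(M+D)=o(m)$ entries. Fill them to length $m$ with ones. Exponentiating $\varphi_w(R)-\int\varphi_w\,d\sigma'=O(M\delta_1)$, we obtain
\begin{equation}\label{ratio}
F_Y(t)/F_X(t)=1+O(\delta/m^2)\qquad\text{whenever }w=t/(1+t)\in V .
\end{equation}

Let $1\le j\le k$ and $r=e_{j-1}(X)/e_j(X)$. By Newton's inequalities, $e_j(X)r^j$ is a largest term of $F_X(r)$, so $F_X(r)\le(m+1)e_j(X)r^j$. The Bernoulli sum at $t=r$ thus equals $j$ with probability at least $1/(m+1)$. Its mean is at least $(m-o(m))r/(1+r)$. Hoeffding's inequality gives $r/(1+r)\le\beta+o(1)$, uniformly in $j$. In particular, $F_Y(r)\le2F_X(r)$ by (\ref{ratio}).

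On the circle $|t|=r$ we have
\[
|w|+|1-w|=\frac{1+r}{|1+t|},\qquad\frac{|w|}{|w|+|1-w|}=\frac r{1+r}.
\]
If the first quantity is close to $1$, then $w$ is close to $[0,\beta]$. So $w\notin V$ implies $|1+t|\le\vartheta(1+r)$ for a fixed $\vartheta<1$. At such points, the entries equal to $1$ give $|F_X(t)|+|F_Y(t)|\le3\vartheta^{m/2}F_X(r)$. Together with (\ref{ratio}) and $D\ll m$, this shows that $|F_Y-F_X|=O(\delta/m^2)F_X(r)$ on the whole circle. Cauchy's estimate gives $|e_j(Y)-e_j(X)|=O(\delta/m)\,e_j(X)$. Hence the numbers $e_j(Y)$ are data for both lists.

\smallskip
\emph{Case 3: $\beta=0$ and $c>1$.} When $\beta=0$ we have $\Lambda(k/m)\sim\ln(m/k)\to\infty$. Hence $n=o(D)$ and $n\ln(m/k)\le(1+o(1))D$. Suppose that $X$ and $Y$ share a data vector, and put $n_1=\lfloor(1-\eta)n\rfloor$. We claim that
\begin{equation}\label{Delta}
|\Delta_j|\le\delta^{\eta-o(1)}\qquad(j\le n_1).
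\end{equation}

First let $k\le2D$. Up to degree $k$, the series $F_Y/F_X-1$ is majorized coefficientwise by $4\delta((1+t)/(1-t))^m$, which is at most $4\delta e^{3n}=o(1)$ at $t=n/m$. Taking logarithms gives $|\Delta_j|\le8j\delta e^{3n}(m/n)^j$ for $j\le k$. Since $k/n\le2\Lambda(k/m)$, we have $\ln(m/n)\sim\ln(m/k)$, and (\ref{Delta}) follows.

Now let $k>2D$, so that $n=D/\Lambda(k/m)$, and put $t_0=k/(20m)$. For $0\le t\le t_0$, each Bernoulli sum has mean at most $k/10$. It exceeds $k$ with probability at most $(k/10)^k/k!\le\delta$. By (\ref{hsmall}), $h=O(\delta)$ on $[0,t_0]$. Because $|\Delta_j|\le m2^j$, the Taylor polynomial of $h$ of degree $\lfloor2n\rfloor$ is also $O(\delta)$ there. By Bernstein's growth inequality, this polynomial is $O(6^{2n}\delta)$ on $|t|=t_0$. Cauchy's estimate gives (\ref{Delta}) again.

The polynomial $P(x)=T_{n_1}(2x-1)$ has $\|P\|_1\le6^{n}=\delta^{-o(1)}$. By (\ref{Delta}), its sums over $X$ and $Y$ differ by $o(1)$, so $P(R)\le2m$. For small $\eta$, this contradicts $\ln P(R)\sim(1-\eta)\sqrt c\,\ell$.

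\smallskip
\emph{Case 4: $\beta=0$ and $c<1$.} Put $n_1=\lceil(1+\eta)n\rceil=o(m)$. Take the lists from the proof of Theorem \ref{lower} for $n_1$ exact traces, before $\varepsilon$ is added. They satisfy $\Delta_j=0$ for $j\le n_1$. As in Corollary \ref{cor}(a), $\max Y-1\sim\ell^2/(4n_1^2)$, so $R<\max Y\le2$ for small $\eta$.

If $n=k$, Newton's identities give $e_j(X)=e_j(Y)$ for $j\le k$. Otherwise $n_1\ln(m/k)\sim(1+\eta)D$. Since $X$ contains at least $m/2$ ones, $je_j(X)\ge(m/2-j+1)e_{j-1}(X)$. Hence $e_{j-1}(X)\le(4k/m)e_j(X)$ for $j\le k$. Comparing coefficients in $F_Y=F_Xe^h$ gives
\[
\frac{|e_j(Y)-e_j(X)|}{e_j(X)}\le\exp\Bigl(m\sum_{i>n_1}(8k/m)^i\Bigr)-1=o(\delta)\qquad(j\le k).
\]
After a sufficiently small $\varepsilon$ is added to all entries, the two lists are positive and share a data vector.
\end{proof}

\section{Conclusion}
We have studied how far the Laguerre bound can be improved with further traces of limited precision. Under condition (\ref{size}), the optimal gap is determined by (\ref{main}). When $\ln m\ll\ln(1/\delta)\ll k$, doubling the number of traces only halves the relative error of the best bound, whereas it would divide the error by four for exact data. Coefficients of the characteristic polynomial are less informative at the same precision. For $\ln m\ll\ln(1/\delta)\ll m$, all of them together give the accuracy of about $\pi^{-1}\ln(1/\delta)$ exact traces.

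These are worst-case results for bounds that see only the stated data, with errors that may be chosen arbitrarily within the tolerance. We have not determined the gap for traces when (\ref{size}) fails, nor whether the $\ln\ln m$ term in (\ref{main}) can be replaced by a constant.

\end{document}
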